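# Adaptive Regularized Submodular Maximization in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adaptive selection of at most $k$ out of $n$ items so as to maximize a submodular revenue $g$ minus a modular cost $c$. For monotone $g$, Tang and Yuan earn, on average over the items' states, a $1-1/\mathrm e$ fraction of a benchmark policy's revenue minus its cost. We determine how much of this guarantee can hold for every realization of the states. The coefficient $1-1/\mathrm e$ is known to survive if there are no costs, or if there is no uncertainty. We show that when both are present the optimal coefficient is exactly $1/2$. More generally, the benchmark $\alpha g-\beta c$ can be met with polynomially many queries if and only if $\alpha\le\min\{\beta/(1+\beta),\,1-1/\mathrm e\}$. This follows from a sharper statement. If $W(\lambda)$ is the optimal worst-case value of $g-c/\lambda$, then a greedy policy always earns $\int_{1/\mathrm e}^1W(\lambda)\,d\lambda$, and for every non-decreasing lower bound on $W$, beating the resulting integral takes $2^{\Omega(n)}$ queries. We also show that deterministic policies need $\Theta(nk)$ queries to reach the revenue coefficient $1-1/\mathrm e$, and that for non-monotone $g$ the coefficient falls from $1/\mathrm e$ to exactly $1/k$.

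## 1 Introduction

Adaptive submodular maximization [7] models sequential decisions with diminishing returns, as in active learning, sensor placement and viral marketing. Each item has a hidden state, which is revealed when the item is selected. Tang and Yuan [18] add costs to this model. For an adaptive monotone and adaptive submodular revenue, their deterministic policy $\pi^d$ makes $O(nk)$ queries and satisfies
$$g_{avg}(\pi^d)-c_{avg}(\pi^d)\ \ge\ (1-1/\mathrm e)\,g_{avg}(\pi^o)-c_{avg}(\pi^o),$$
where $\pi^o$ is an optimal policy. They also give a linear-time randomized policy, and a policy with coefficient $1/\mathrm e$ for non-monotone revenue.

These guarantees are averages over the states, whereas the costs are paid whatever the states turn out to be. We ask whether the averaging can be removed. Suppose that some policy achieves $\alpha g-\beta c\ge V$ on every realization. Can an efficient policy earn a profit of at least $V$ on every realization? If so, we speak of a *worst-case $(\alpha,\beta)$-guarantee*. The pair $(1-1/\mathrm e,1)$ is attainable when there is only one realization [9], and also when all costs are zero [17]. We show that it is not attainable in general, and we prove three tight results.

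First, for monotone $g$, we characterize the attainable profit. Let $W(\lambda)$ be the optimal worst-case value of $g-c/\lambda$. A worst-case version of distorted greedy earns at least
$$\int_{1/\mathrm e}^{1}W(\lambda)\,d\lambda$$
on every realization (Theorem 4.1). Our main result is that this formula is optimal for every non-decreasing lower bound on $W$ (Theorem 5.1). The lower bound is unconditional, holds against randomized policies, and uses a constant number of states. It follows that a worst-case $(\alpha,\beta)$-guarantee is attainable exactly when
$$\alpha\le\min\Big\{\frac{\beta}{1+\beta},\ 1-\frac1{\mathrm e}\Big\}$$
(Theorem 5.2). Thus cost coefficient $1$ allows only revenue coefficient $1/2$, and revenue coefficient $1-1/\mathrm e$ requires cost coefficient $\mathrm e-1$.

The integral explains this loss. On average, a benchmark is a single pair $(g,c)$, and $\int_{1/\mathrm e}^1(g-c/\lambda)\,d\lambda=(1-1/\mathrm e)g-c$. In the worst case, a benchmark may spend heavily on some realizations and almost nothing on others. Higher prices then ruin it while lower prices do not help it, so its value behaves like a step function of $\lambda$.

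Second, a deterministic policy with revenue coefficient $1-1/\mathrm e-\epsilon$ needs $\Omega(n\min\{k,1/\epsilon\})$ queries (Theorem 6.1). This is tight for $\epsilon=O(1/k)$, and tight up to a logarithmic factor otherwise.

Third, for non-monotone $g$ the optimal revenue coefficient is $1/k$, however large the cost coefficient is (Theorem 7.1).

The last two bounds use $nk$ and $2^n$ states, respectively. All our hard instances satisfy the assumptions of [18] under every prior with independent states.

## 2 Related Work

Sviridenko, Vondrák and Ward [15] obtain the pair $(1-1/\mathrm e,1)$ in the non-adaptive setting. Feldman [6] introduces the distorted objective, and Harshaw et al. [9] turn it into the discrete greedy algorithm that [18] makes adaptive. Deng et al. [5] show that this algorithm attains $(1-\mathrm e^{-\beta},\beta+o(1))$ for all $\beta\in[0,1]$ at once, matching a lower bound of [6]. The non-monotone case is studied in [2, 14]. Nikolakaki, Ene and Terzi [13] obtain $(1/2,1)$ by doubling the costs, accepting a weaker coefficient in exchange for speed. In our setting that coefficient is optimal.

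Worst-case adaptive selection has been studied for covering [8, 21], under a cardinality constraint [3, 17], and under a budget [4, 21]. The closest work is by Tang [17]. He defines worst-case submodularity and, without costs, obtains $1-1/\mathrm e$ deterministically, and $1-1/\mathrm e-\epsilon$ with a randomized policy that makes $O(n\log\frac1\epsilon)$ queries. Non-adaptive maximization of the minimum of several non-monotone functions is known to be inapproximable [19]. We know of no earlier bounds for the worst-case adaptive problem with a regularized objective.

We borrow several tools. Our policy combines the potential function of [6, 9], the adversarial simulation of [17], and lazy evaluation [1, 11]. In Section 5, hiding a set of unusually low value follows Svitkina and Fleischer [16], and the cost-free block is a version of the classical $1-1/\mathrm e$ instance [12, 20]. The new element there is to hide a whole realization of low value, on which the benchmark's items are almost free relative to their revenue.

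## 3 Preliminaries

We write $x^+=\max\{x,0\}$.

### 3.1 Items and States

There is a set $E$ of $n$ items and a finite set $O$ of states. A *realization* is a map $\phi:E\to O$, and $U\subseteq O^E$ is the set of possible realizations. A *partial realization* $\psi$ is the restriction of some $\phi\in U$ to a set $\mathrm{dom}(\psi)$. We view both as sets of pairs $(e,o)$.

### 3.2 Revenue and Cost

Item $e$ costs $c_e\ge0$, and $c(S)=\sum_{e\in S}c_e$. The revenue $g(\psi)\ge0$ depends on the selected items and their states, and $g(\emptyset)=0$. For $e\notin\mathrm{dom}(\psi)$, the *worst-case marginal revenue* is
$$\Delta(e\mid\psi)=\min_o\ g(\psi\cup\{(e,o)\})-g(\psi),$$
where $o$ ranges over the states for which $\psi\cup\{(e,o)\}$ is a partial realization.

**Definition 1** ([17]). The function $g$ is *worst-case submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *monotone* if $\Delta(e\mid\psi)\ge0$ always holds.

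Our policies work for worst-case submodular $g$. Our lower bounds hold for a smaller class.

**Definition 2.** A *product instance* has $U=O^E$, and $S\mapsto g(\phi|_S)$ is submodular for every $\phi$.

In a product instance, the gain from each pair $(e,o)$ is non-increasing in $\psi$. Taking minima over $o$ shows that $g$ is worst-case submodular. Taking averages shows that $g$ is adaptive submodular under every prior with independent states, and adaptive monotone if it is monotone.

### 3.3 Problem Formulation

A policy selects at most $k$ items one at a time and observes their states. It knows $E$, $O$, $U$, $k$ and the costs. A *query* returns either $g(\psi)$ or $\Delta(e\mid\psi)$, for any partial realization $\psi$, whether observed or hypothetical.

Let $\Omega$ be the set of deterministic policies, with no limit on queries. Let $g(\pi,\phi)$ and $c(\pi,\phi)$ be the revenue and cost of $\pi$ on $\phi$. For $\lambda>0$, define
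$$W(\lambda)=\max_{\pi\in\Omega}\ \min_{\phi\in U}\ \big[g(\pi,\phi)-c(\pi,\phi)/\lambda\big].$$
This function is non-negative and non-decreasing.

**Definition 3.** For $\alpha,\beta>0$, a policy has the *worst-case $(\alpha,\beta)$-guarantee* if, on every instance and every realization, its profit $g-c$ is at least
$$\max_{\pi\in\Omega}\ \min_{\phi\in U}\ \big[\alpha\,g(\pi,\phi)-\beta\,c(\pi,\phi)\big]=\alpha\,W(\alpha/\beta).$$
For a randomized policy, the profit is averaged over its own coins only.

## 4 Monotone $g$: Worst-case Distorted Greedy Policy

We begin with the positive result that the next two sections match.

### 4.1 Design of $\pi^w$

The policy has an accuracy parameter $\epsilon\in[0,1/2]$. For $-1\le i\le k-1$, let
$$\lambda_i=(1-1/k)^{k-1-i},\qquad \mu_i=(1-\epsilon)\lambda_i .$$
The policy stores an estimate $u_e$ of each worst-case marginal revenue. Let $\psi_i$ be its observation at the start of iteration $i$, and let $\psi_k$ be its final observation.

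**Algorithm 1: Worst-case Distorted Greedy Policy $\pi^w$**

1. Set $u_e=\Delta(e\mid\emptyset)$ for all $e$. Set $P=\max_e(u_e-6c_e)^+$ and $\theta=\epsilon P/k$.
2. For $i=0,\dots,k-1$, repeat the following while some unselected item has $\mu_iu_e-c_e>0$.
   - Take an unselected $e$ that maximizes $\mu_iu_e-c_e$, and query $\delta=\Delta(e\mid\psi_i)$.
   - If $\delta\ge(1-\epsilon)u_e$, select $e$ and end the iteration.
   - Otherwise, set $u_e=\delta$ if $\delta>\theta$, and set $u_e=0$ if not.

### 4.2 Performance Analysis

We need two lemmas. The set $B$ in the first one depends on $\psi$, so the analysis uses a different benchmark in each iteration.

**Lemma 4.1.** For every $\lambda>0$ and every $\psi$, there is a set $B\subseteq E\setminus\mathrm{dom}(\psi)$ with $|B|\le k$ and
$$W(\lambda)\le g(\psi)+\sum_{e\in B}\big(\Delta(e\mid\psi)-c_e/\lambda\big).$$
For $\psi=\emptyset$, this holds without monotonicity.

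*Proof:* Let $\pi$ attain $W(\lambda)$. Set $\psi'=\psi$ and simulate $\pi$. When it selects an item of $\mathrm{dom}(\psi)$, give it the state recorded in $\psi$. When it selects any other item $e$, give it a state $o$ that attains $\Delta(e\mid\psi')$, and add $(e,o)$ to $\psi'$. Let $B$ be the set of added items.

The final $\psi'$ extends to some $\phi\in U$, and we have simulated $\pi$ on $\phi$. Hence $c(\pi,\phi)\ge c(B)$ and
$$g(\pi,\phi)\le g(\psi')\le g(\psi)+\sum_{e\in B}\Delta(e\mid\psi).$$
The first inequality uses monotonicity, and is an equality if $\psi=\emptyset$. The second uses worst-case submodularity. $\Box$

Define $G_i=\lambda_{i-1}\,g(\psi_i)-c(\mathrm{dom}(\psi_i))$.

**Lemma 4.2.** On every realization, $G_{i+1}-G_i\ge(1-\epsilon)\frac{\mu_i}{k}W(\mu_i)$ for $0\le i\le k-1$.

*Proof:* Take the estimates at the end of iteration $i$. Let $H$ be the maximum of $0$ and all values $\mu_iu_e-c_e$ with $e\notin\mathrm{dom}(\psi_i)$. A selected item $e$ raises the revenue by at least $(1-\epsilon)u_e$, and $H=0$ if nothing is selected. Since $\lambda_i-\lambda_{i-1}=\lambda_i/k$,
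$$G_{i+1}-G_i\ge H+\frac{\lambda_i}{k}\,g(\psi_i).$$
Worst-case submodularity gives $\Delta(e\mid\psi_i)\le u_e+\theta$. Lemma 4.1 with $\lambda=\mu_i$ therefore yields
$$\mu_iW(\mu_i)\le\mu_i\,g(\psi_i)+kH+\mu_i\epsilon P .$$
Policies that select at most one item show that $P\le W(1/6)$. Since $\mu_i\ge1/(2\mathrm e)>1/6$, we get $P\le W(\mu_i)$. The two displays and $\mu_i\le\lambda_i$ now give the claim. $\Box$

**Theorem 4.1.** On every realization, the profit of $\pi^w$ is at least
$$(1-\epsilon)\int_{(1-\epsilon)/\mathrm e}^{1-\epsilon}W(\lambda)\,d\lambda .$$
The policy makes $O(nk)$ queries. For $\epsilon>0$, it also makes $O(\frac n\epsilon\log\frac k\epsilon)$ queries.

*Proof:* The profit equals $G_k-G_0$. Since $\mu_i/k=\mu_i-\mu_{i-1}$ and $W$ is non-decreasing, Lemma 4.2 bounds it below by $(1-\epsilon)\int_{\mu_{-1}}^{\mu_{k-1}}W$. Here $\mu_{-1}\le(1-\epsilon)/\mathrm e$ and $\mu_{k-1}=1-\epsilon$.

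Call a query in Step 2 a *failure* if it does not lead to a selection. At most $n+k$ queries are not failures. After a failure we have $u_e\le\Delta(e\mid\psi_i)$, so each item fails at most once per iteration.

Now let $\epsilon>0$. Initially $u_e\le P+6c_e\le(k/\epsilon+6)\max\{\theta,c_e\}$. Each failure multiplies $u_e$ by less than $1-\epsilon$. After its first failure, $e$ is queried only while $u_e>\max\{\theta,c_e\}$. Hence $e$ fails $O(\frac1\epsilon\log\frac k\epsilon)$ times. $\Box$

## 5 Monotone $g$: A Matching Lower Bound

We now show that the integral cannot be improved. The hard instance is a sum of independent blocks, each of which contributes one step to a lower bound on $W$.

### 5.1 Design of the Blocks

Let $h\ge3$ be a fixed integer and let $t$ be a large integer. Put
$$p=1-\frac1h,\qquad r=h^2t,\qquad R=r-\frac{pr}{h}.$$
Note that $pr\le R\le r$. The state set is $O=\{1,h\}\times\{1,\dots,12h^3\}$. We call the first coordinate of a state its *weight* and the second its *label*. Let $w(\psi)$ be the total weight of the states in $\psi$.

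**The priced block with threshold $z\in(0,1]$.** This block has $2h^3r$ items, each of cost $zp$. Draw a hidden realization $\phi^*$ independently across items. Each item gets weight $h$ with probability $1/h^2$, weight $1$ otherwise, and an independent uniform label. Let $A$ be the set of items that have weight $h$ in $\phi^*$. Define
$$g(\psi)=\min\{hr,\ \hat g(\psi)\},\qquad \hat g(\psi)=w(\psi\setminus\phi^*)+\min\{r,\ w(\psi\cap\phi^*)\}.$$
Sums and truncations preserve monotone submodularity, so this is a monotone product instance.

On $\phi^*$ the revenue is capped at $r$. A policy that knows $A$ reaches this cap after few selections. A policy that does not know $A$ pays about $zr$ to reach it, and by the time its queries reveal $A$, almost no revenue is left.

**The free block.** Let $k$ be a multiple of $h$. This block has $24h^2k$ items of cost zero, whose states are irrelevant. A hidden set $A_0$ contains each item independently with probability $1/(12h^2)$. For a set $S$ with $x=|S\setminus A_0|$ and $y=|S\cap A_0|$, the revenue is
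$$f(S)=\min\big\{p,\ 1-\mathrm e^{-x/k}\,b(y)\big\},\qquad b(y)=\mathrm e^{-\min\{y/k,\,1/h\}}\Big(1-\big(\tfrac yk-\tfrac1h\big)^+\Big)^+ .$$
Both $\mathrm e^{-x/k}$ and $b(y)$ are non-negative, non-increasing and convex. Hence $f$ is monotone and submodular.

### 5.2 Hardness Analysis

We prove a tail bound and three lemmas about single blocks, and then combine the blocks. A *value query* is a query for $g(\psi)$.

**Lemma 5.1.** Let $L\ge s\ge1$ be integers. Consider finitely many independent trials, each with success probability at most $s/(12L)$. The probability of more than $s$ successes together with fewer than $L$ failures is at most $2^{-s}$.

*Proof:* On this event, the first $L+s$ trials (or all trials, if there are fewer) contain $s$ successes. The probability of that is at most $\binom{L+s}{s}\big(\frac{s}{12L}\big)^s\le(\mathrm e/6)^s$. $\Box$

**Lemma 5.2.** In a priced block with $|A|\ge hr$, some deterministic policy selects at most $hr$ items and achieves $g-c/z\ge R$ on every realization.

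*Proof:* Call $\hat g(\psi)-p|\psi|$ the *balance*. The policy selects items of $A$ until the balance is at least $R$.

An observed pair outside $\phi^*$ raises the balance by at least $1-p=1/h$. An observed pair in $\phi^*$ has weight $h$, so each of the first $r/h$ such pairs raises the balance by $h-p$. Since $(r/h)(h-p)=R$, the policy stops before it observes more than $r/h$ of them. Thus every selection raises the balance by at least $1/h$, and the policy stops within $hr$ selections.

At that point $\hat g(\psi)-p|\psi|\ge R$, and also $hr-p|\psi|\ge hr-phr=r\ge R$. Since $c/z=p|\psi|$, the claim follows. $\Box$

**Lemma 5.3.** Run a randomized policy with at most $Q$ value queries on a priced block, under the realization $\phi^*$. Its expected profit, over its coins and $\phi^*$, is at most $r\,(1-z+3/h+Q2^{-t})$.

*Proof:* Fix the coins. Define a *reference run* in which selected items show their states in $\phi^*$, but each query $\psi$ is answered by $g_0(\psi)=\min\{hr,w(\psi)\}$. Cut this run off as soon as the selected weight is at least $pr=r-ht$. Let $N$ be its number of selections and $X$ its selected weight, and let $Y=\min\{X,pr\}$. Since $pr$ is an integer and weights are at least $1$, we have $N\le Y$.

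Given any history of the reference run, the states of the unselected items in $\phi^*$ are independent and have their original distribution. This has two consequences.

First, each selection has expected weight at most $1+1/h$. Hence
$$\mathbb E[N]\ge\frac{\mathbb E[X]}{1+1/h}\ge p\,\mathbb E[Y].$$

Second, consider a query $\psi$ of the reference run. If $g(\psi)\ne g_0(\psi)$, then $w(\psi\cap\phi^*)>r$ and $w(\psi\setminus\phi^*)<hr$. The items selected so far contribute less than $r-ht$ to $w(\psi\cap\phi^*)$. So, among the unselected items of $\mathrm{dom}(\psi)$, more than $t$ agree with $\phi^*$ and fewer than $hr$ disagree. Each agrees independently with probability at most $1/(12h^3)=t/(12hr)$. By Lemma 5.1, $g(\psi)\neq g_0(\psi)$ has probability at most $2^{-t}$. The event $D$ that some reference answer is wrong therefore has probability at most $Q2^{-t}$.

Outside $D$, the real run follows the reference run to its end, so it pays at least $zpN$. Its revenue is at most $Y+r/h$. Indeed, either it stops before the cut-off with revenue $X=Y$, or $Y=pr$ and its revenue is at most the cap $r$. On $D$, its profit is at most $r$. Since $Y-zpN\ge0$, in all cases
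$$\text{profit}\le Y-zpN+\frac rh+r\,\mathbf 1_D .$$
The expectation is at most $(1-zp^2)\,\mathbb E[Y]+r/h+rQ2^{-t}$. Finally, $0\le Y\le r$ and $1-zp^2\le1-z+2/h$. $\Box$

**Lemma 5.4.** In the free block, any $pk$ items of $A_0$ have revenue at least $1-2/h$. A randomized policy with at most $Q$ value queries and at most $k$ selections has expected revenue at most $1-1/\mathrm e+(Q+1)2^{-k/h}$.

*Proof:* The first claim follows from $b(pk)\le2/h$.

For the second, let $f_0(S)=\min\{p,1-\mathrm e^{-|S|/k}\}$. If $y\le k/h$, then $f(S)=f_0(S)$. If $x\ge hk$, then both equal $p$. By Lemma 5.1 with $s=k/h$ and $L=hk$, a fixed set $S$ has $f(S)\ne f_0(S)$ with probability at most $2^{-k/h}$.

Fix the coins and run the policy against $f_0$. Its queries and its output do not depend on $A_0$. Except with probability $(Q+1)2^{-k/h}$, the functions $f$ and $f_0$ agree on all these sets, and then the real run earns at most $1-1/\mathrm e$. Otherwise it earns at most $1$. $\Box$

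We can now prove the main theorem.

**Theorem 5.1.** Let $M:(0,1]\to[0,\infty)$ be non-decreasing and let $\epsilon>0$. There are constants $m,\gamma>0$ such that the following holds for infinitely many $n$. For every randomized policy that makes at most $2^{\gamma n}$ queries, there is a monotone product instance with $n$ items and $m$ states such that

1. $W(\lambda)\ge M(\lambda)$ for all $\lambda\in(0,1]$, and
2. on some realization, the policy's expected profit is at most $\int_{1/\mathrm e}^1M(\lambda)\,d\lambda+\epsilon$.

*Proof:* Let $1/\mathrm e=z_1<\dots<z_{h+1}=1$ be equally spaced. Put $\omega_0=M(z_1)$ and $\omega_j=M(z_{j+1})-M(z_j)$ for $1\le j\le h$. Let $k=h^3r$. Take independent blocks on disjoint sets of items, and add their revenues:

- Block $0$ is the free block, with revenue multiplied by $\omega_0/(1-2/h)$.
- Block $j$, for $1\le j\le h$, is the priced block with threshold $z_j$, with revenue and costs multiplied by $\omega_j/R$.

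There are $m=24h^3$ states, and $n/t$ depends only on $h$. Set $\gamma=t/(2n)$.

Call an outcome *good* if $|A_0|\ge k$ and every priced block has $|A|\ge hr$. Each of these sizes is binomial, with mean twice the required value. So the outcome is good with probability $1-o(1)$ as $t\to\infty$.

Every good outcome satisfies item 1. For $\lambda\in[z_j,z_{j+1}]$, select $pk$ items of $A_0$ and run the policy of Lemma 5.2 in blocks $1,\dots,j$. This uses at most $pk+h^2r=k$ items. On every realization it achieves
$$g-c/\lambda\ge\omega_0+\dots+\omega_j=M(z_{j+1})\ge M(\lambda).$$
For $\lambda<z_1$, block $0$ alone gives $M(z_1)\ge M(\lambda)$.

For item 2, use the hidden realization in each priced block, and any fixed states in block $0$. Each query can be simulated by at most $m+1$ value queries to each block. If we fix the random choices of all blocks but one, the policy acts on the remaining block as a policy with $Q\le(m+1)2^{t/2}$ value queries. By Lemmas 5.3 and 5.4, and since $r/R\le1/p$, its expected total profit is at most
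$$\frac{(1-1/\mathrm e)\,\omega_0}{1-2/h}+\sum_{j=1}^h\frac{(1-z_j+3/h)\,\omega_j}{p}+o(1).$$
The $\omega_j$ sum to $M(1)$. Up to an additive $O(M(1)/h)+o(1)$, the bound therefore equals
$$(1-z_1)\omega_0+\sum_{j=1}^h(1-z_j)\omega_j=\sum_{j=1}^h(z_{j+1}-z_j)M(z_{j+1})\le\int_{1/\mathrm e}^1M(\lambda)\,d\lambda+\frac{M(1)}h .$$
After scaling, the total revenue and the total cost are bounded independently of $t$. Conditioning on a good outcome thus changes the expectation by $o(1)$. Choose $h$ large and then $t$ large. By averaging, some good outcome satisfies item 2. $\Box$

**Theorem 5.2.** For monotone worst-case submodular revenue, the worst-case $(\alpha,\beta)$-guarantee is attainable with polynomially many queries if and only if
$$\alpha\le\min\Big\{\frac\beta{1+\beta},\ 1-\frac1{\mathrm e}\Big\}.$$
With $\epsilon=0$, the policy $\pi^w$ attains all these pairs at once. Every other pair requires $2^{\Omega(n)}$ queries, even for randomized policies on product instances with a constant number of states.

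*Proof:* The condition says that $1-\alpha\ge\alpha/\beta$ and $1-\alpha\ge1/\mathrm e$. If it holds, Theorem 4.1 gives a profit of at least
$$\int_{1-\alpha}^1W(\lambda)\,d\lambda\ge\alpha W(1-\alpha)\ge\alpha W(\alpha/\beta).$$
If $\alpha>1-1/\mathrm e$, take $M\equiv1$. If $1-\alpha<\alpha/\beta$, choose $z\in(0,1)$ with $1-\alpha<z\le\alpha/\beta$, and take $M(\lambda)=\mathbf 1[\lambda\ge z]$. In both cases $\int_{1/\mathrm e}^1M<\alpha$, while $W\ge M$ implies $\alpha W(\alpha/\beta)\ge\alpha$. Theorem 5.1 with a small enough $\epsilon$ completes the proof. $\Box$

**Remark.** For $\alpha>\beta/(1+\beta)$, Lemmas 5.2 and 5.3 show that one priced block suffices. That bound therefore holds with equal costs and no cardinality constraint. It also holds if, as in [18], the benchmark must be an optimal policy. Indeed, the policy of Lemma 5.2 gains at most $h-p$ in balance per selection, so it selects at least $r/h$ items. Its profit is thus at least $R+(1-z)pr/h=r-zpr/h$. No policy earns more on $\phi^*$, where $s$ items have revenue at most $\min\{r,hs\}$.

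## 6 Monotone $g$: Query Complexity of Deterministic Policies

The linear-time policies of [17, 18] meet their guarantees on average over their own coins. If a guarantee must hold in every run, we may fix the coins, so the policy is deterministic. We show that the query cost then grows linearly in $1/\epsilon$, up to $\Theta(nk)$.

### 6.1 Design of the Adversary

Let $k\ge100$, $n\ge8k$ and $0\le\epsilon\le1/100$. Put
$$\eta=25(\epsilon+1/k)\le\tfrac12,\qquad d=\Big\lfloor\frac n{16\eta k}\Big\rfloor\ge\frac n{32\eta k},\qquad y_j=(1-1/k)^j .$$
All costs are zero and $|O|=nk$. Fix a deterministic policy that makes $Q\le n/(1024\eta)$ queries, so that $Q\le kd/32$ and $Q<|O|$. By monotonicity, we may assume that it selects exactly $k$ items $a_1,\dots,a_k$. Let $S_j=\{a_1,\dots,a_j\}$.

*Step $j$* is the period after $j$ selections, up to and including the next selection. An item $e\notin S_j$ is *probed* in step $j$ if the policy queries some $\Delta(e\mid\cdot)$ or selects $e$. Let $B_j$ consist of the first $d$ distinct items probed in step $j$ (all of them, if there are fewer), and let $B_k=\emptyset$. For $e\notin S_j$, define
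$$v_e(j)=\begin{cases}y_j&\text{if }e\in B_j,\\ \min\{v_e(j-1),\,(1+\eta)y_j\}&\text{otherwise,}\end{cases}$$
where $v_e(-1)=\infty$. Then $v_e(j)\in[y_j,(1+\eta)y_j]$, and $v_e(j)$ is non-increasing in $j$. Its value is known once $e$ is probed in step $j$, or once that step ends. Define
$$V_j=\sum_{i=1}^jv_{a_i}(i-1),\qquad T_j(X)=V_j+\sum_{e\in X\setminus S_j}v_e(j),\qquad f(X)=\min_{0\le j\le k}T_j(X).$$

When $e$ is selected, the adversary reveals a state $\sigma(e)$ that no earlier query has paired with $e$. At the end, it assigns such a state to each remaining item. The instance has $U=O^E$ and
$$g(\psi)=\begin{cases}f(\mathrm{dom}(\psi))&\text{if }\psi\subseteq\sigma,\\ 2n&\text{otherwise.}\end{cases}$$

### 6.2 Hardness Analysis

Three lemmas show that the instance is valid, that the adversary can answer as the run unfolds, and that a good set remains.

**Lemma 6.1.** This is a monotone product instance.

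*Proof:* Define
$$F(X)=\sum_{e\in X}v_e(0)-\sum_{j=1}^k\sum_{e\notin S_j}\big(v_e(j-1)-v_e(j)\big)\,\mathbf 1\big[S_j\cup\{e\}\subseteq X\big].$$
Each indicator is supermodular, so $F$ is submodular. If $\ell$ is the largest index with $S_\ell\subseteq X$, telescoping gives $F(X)=T_\ell(X)$.

We claim that $f(X)=\min_{Y\supseteq X}F(Y)$. Each $T_j$ is monotone, so $F(Y)\ge f(X)$ for all $Y\supseteq X$. Conversely, fix $j$, let $Y=X\cup S_j$, and let $\ell\ge j$ be the largest index with $S_\ell\subseteq Y$. Since every $v_e$ is non-increasing, $F(Y)=T_\ell(Y)\le T_j(Y)=T_j(X)$. This proves the claim.

Thus $f$ is monotone. Applying the submodular inequality of $F$ to minimizing supersets shows that $f$ is submodular. Also $f(\emptyset)=0$ and $0\le f\le T_0\le2n$. If $\phi$ differs from $\sigma$ exactly on the set $Z$, then
$$g(\phi|_S)=\min\{2n,\ f(S\setminus Z)+2n|S\cap Z|\},$$
which is monotone and submodular in $S$. $\Box$

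**Lemma 6.2.** The answer to each query is determined at the time it is asked.

*Proof:* Consider a query $g(\psi)$ or $\Delta(e\mid\psi)$ in step $i$. If $\psi$ is not contained in the current observation, then $\psi\not\subseteq\sigma$ by the choice of $\sigma$. The answer is then $2n$ or $0$, respectively.

Otherwise the answer depends only on values $f(X)$ with $X\subseteq S_i$, or with $X\subseteq S_i\cup\{e\}$ for a probed item $e$. For such $X$, we show that $T_j(X)$ is non-decreasing for $j\ge i$. If $X\subseteq S_j$, this holds because $V_j$ increases. If $X\setminus S_j=\{a_{j+1}\}$, then $T_{j+1}(X)=T_j(X)$. In the remaining case,
$$T_{j+1}(X)-T_j(X)=v_{a_{j+1}}(j)+v_e(j+1)-v_e(j)\ge y_j-(\eta+1/k)y_j\ge0 .$$
Hence $f(X)=\min_{j\le i}T_j(X)$, and this involves only values that are already known. $\Box$

**Lemma 6.3.** Some set $A$ of $k$ items has $f(A)\ge k(1+\eta/8)$.

*Proof:* Call $e\notin S_k$ *low at $j$* if $v_e(j)<(1+\eta)y_j$. Such an item lies in some $B_i$ with $i\le j$ and $y_i<(1+\eta)y_j$. Since $y_i/y_j\ge1+(j-i)/k$, this forces $j-i<\eta k$. So at most $2\eta kd\le n/8$ items are low at $j$, which is at most a quarter of $E\setminus S_k$.

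Choose $A$ uniformly among the $k$-subsets of $E\setminus S_k$. By Hoeffding's inequality for sampling without replacement [10], more than half of $A$ is low at $j$ with probability at most $\mathrm e^{-k/8}$. Since $(k+1)\mathrm e^{-k/8}<1$, some $A$ avoids this for every $j$. Using $V_j\ge\sum_{i<j}y_i=k(1-y_j)$ and $y_j\ge1/4$, we get
$$T_j(A)\ge k(1-y_j)+ky_j+\frac{\eta ky_j}2\ge k(1+\eta/8)$$
for every $j$. $\Box$

**Theorem 6.1.** Let $k\ge100$, $n\ge8k$, $0\le\epsilon\le1/100$ and $\beta>0$. A deterministic policy with the worst-case $(1-1/\mathrm e-\epsilon,\beta)$-guarantee must make more than
$$\frac{n}{25600\,(\epsilon+1/k)}$$
queries on some monotone product instance with $nk$ states and zero costs.

*Proof:* Suppose not, and use the adversary above. Selecting the set $A$ of Lemma 6.3 earns at least $f(A)$ on every realization. So $W(\lambda)\ge k(1+\eta/8)$ for all $\lambda$.

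We have $a_{j+1}\in B_j$ unless step $j$ contains at least $d$ queries, and there are at most $Q/d\le k/32$ such steps. With $\rho=1-y_k$, the policy's profit on $\sigma$ is therefore at most $V_k\le k(\rho+\eta/32)$. Since $0.6\le\rho\le1-1/\mathrm e+1/(\mathrm ek)$ and $\eta\le1/2$,
$$\frac{\rho+\eta/32}{1+\eta/8}=\rho-\eta\,\frac{\rho/8-1/32}{1+\eta/8}\le\rho-\frac\eta{25}<1-\frac1{\mathrm e}-\epsilon .$$
This contradicts the guarantee. $\Box$

For comparison, Theorem 4.1 with accuracy $\epsilon/2$ gives a profit of at least $(1-1/\mathrm e-\epsilon)W(1/\mathrm e)$. So the pair $(1-1/\mathrm e-\epsilon,\ \mathrm e-1)$ is attainable deterministically with $O\big(n\min\{k,\frac1\epsilon\log\frac k\epsilon\}\big)$ queries.

## 7 Non-monotone $g$: No Constant Coefficient

Finally, we show that the coefficient $1/\mathrm e$ of [18] has no worst-case counterpart when states can be long strings.

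### 7.1 Design of the Instance

Let $O=\{0,1\}^n$ and $U=O^E$, and let all costs be zero. Independently choose a uniform $k$-set $A\subseteq E$ and a uniform injection $\sigma:E\to O$. Call the pairs $(a,\sigma(a))$ with $a\notin A$ *marked*. An unmarked pair of $\psi$ is *cancelled* if $\psi$ contains a marked pair with the same state. Define
$$g(\psi)=\mathbf 1[\psi\text{ contains a marked pair}]+\#\{\text{unmarked pairs of }\psi\text{ that are not cancelled}\}.$$
At most one marked pair can cancel a given pair. For a fixed realization, $g$ is therefore a sum of one coverage term, modular terms, and directed cut terms $\mathbf 1[e\in S,\ a\notin S]$. Hence this is a product instance.

### 7.2 Hardness Analysis

**Lemma 7.1.** On the realization $\sigma$, a randomized policy with at most $Q$ queries has expected revenue at most $1+k\big(\frac{k^2}n+\frac{Qn^2}{2^n-k}\big)$.

*Proof:* Fix the coins. Define a reference run on $\sigma$ in which each query is answered as if the marked pairs were exactly the pairs observed so far. This run does not depend on $A$, so it selects an item of $A$ with probability at most $k^2/n$. Given its history, $\sigma(a)$ is uniform over the unobserved states for each unselected $a$. So the probability that some query uses the state $\sigma(a)$ of an item $a$ that is still unselected is at most $Qn^2/(2^n-k)$.

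Suppose that neither event occurs. Each queried $\psi$ then has the same marked pairs under the true rule and the reference rule. Hence the two rules agree on $g(\psi)$, and on $\Delta(e\mid\psi)$ if $e$ has been selected.

If $e$ has not been selected, no state of $e$ cancels a pair of $\psi$, so every state of $e$ gains $0$ or $1$. Under both rules, gain $0$ is possible exactly when $\psi$ contains a marked pair. So the rules agree on $\Delta(e\mid\psi)$ in this case too.

The real run therefore equals the reference run. It observes only marked pairs and earns at most $1$. In all other cases it earns at most $k$. $\Box$

**Theorem 7.1.** For worst-case submodular revenue, $n$ queries suffice for the worst-case $(1/k,1/k)$-guarantee. For every $k$, $\alpha>1/k$ and $\beta>0$, and all large $n$, no randomized policy with at most $2^{n/2}$ queries has the worst-case $(\alpha,\beta)$-guarantee on product instances with $2^n$ states.

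*Proof:* Select the item that maximizes $\Delta(e\mid\emptyset)-c_e$, provided this value is positive. By Lemma 4.1 with $\psi=\emptyset$ and $\lambda=1$, the profit is at least $W(1)/k$.

In the instance above, selecting $A$ earns $k$ on every realization, so the guarantee requires a profit of $\alpha k>1$. By Lemma 7.1 and averaging, some choice of $A$ and $\sigma$ limits the policy to $1+o(1)$ as $n\to\infty$. $\Box$

## 8 Conclusion

We have determined how far the guarantees of [18] extend from the average realization to every realization. For monotone revenue, the optimal guarantee is the integral $\int_{1/\mathrm e}^1W(\lambda)\,d\lambda$, which turns the coefficient $1-1/\mathrm e$ into $1/2$. Deterministic policies need $\Theta(nk)$ queries to reach the revenue coefficient $1-1/\mathrm e$, and non-monotone revenue admits no constant coefficient.

The role of the number of states remains open. Our instances use $O(\epsilon^{-3})$ states to rule out $(1/2+\epsilon,1)$, while one state allows $(1-1/\mathrm e,1)$. We do not know the optimal coefficient for two states, or whether Theorems 6.1 and 7.1 have analogues with a constant number of states.
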